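# Worst-Case Zero-Shot Quantization of Wide Smoothed Transformers Needs a Bit-Width Linear in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial zero-shot quantization trains a low-bit student against a generator that looks for prompts on which student and teacher disagree. We determine how many bits any compression scheme needs in order to withstand every such prompt. Our teachers are causal pre-norm softmax transformers of depth $L$ and width $n$. The required accuracy is small in terms of the depth but independent of the width. At the standard attention temperature we prove three results.

❶ Add small Gaussian noise to any norm-bounded teacher with a smooth MLP activation and depth above an absolute constant. If the width is exponentially large in $L$, continuous prompts cost $\Theta(L\log n)$ bits per weight. Two tokens near any prescribed unit vector already force this cost.

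❷ If the heads are nondegenerate and tokens may have polynomially large norm, polynomial width suffices. Noisy key matrices then cost $\frac{L+1}{4}\log_2 n$ bits per weight to leading order.

❸ For Gaussian teachers with $N$ random word embeddings of that large norm, where $\mathrm{poly}(\text{depth},\text{heads})\log n\le\log N\le n$, text prompts cost $\Theta(L\log\log N)$ bits per weight. This holds for every context length from two to infinity.

## 1 Introduction

A pre-trained language model often has to be quantized by someone who cannot see its training data. One remedy replaces the data by an adversary: a generator proposes inputs, and the quantized student learns to imitate the teacher on them (Choi et al., 2020). Zhu et al. (2023) brought this game to language models as zero-shot sharpness-aware quantization (ZSAQ). Their generator passes continuous features in place of words, and their student is trained with sharpness-aware minimization (Foret et al., 2021).

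Their analysis concerns stationary points, which leaves the value of the game open. ❶ At what bit-width does a student that withstands every generator exist? ❷ Does replacing words by features change the answer, and can a flat student avoid the cost?

We answer these questions for wide causal transformers. When an attention head is exactly undecided between two tokens, it magnifies small errors in its score. We show that a single two-token prompt can keep one head undecided in every layer and feed each of these heads into the next. The gains multiply, so the output reveals far more digits of the weights than its own accuracy suggests. Enough such prompts exist to give a lower bound for all compression schemes.

We make three contributions, with the precise size and accuracy conditions in Section 4.

1. For arbitrary smoothed weights, a smooth activation, sufficiently large depth and exponentially large width, the feature game costs $\Theta(L\log n)$ bits per weight. Under the same conditions, no student with bounded real weights is both accurate and flat.
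2. For large-norm features and nondegenerate heads, we find the leading constant for smoothed keys. This needs only polynomial width and Lipschitz MLPs.
3. For Gaussian teachers with sufficiently many large-norm random embeddings, the text game costs $\Theta(L\log\log N)$ bits per weight. At fixed depth and polynomial vocabulary size, features are therefore exponentially more expensive than words.

## 2 Related Works

**Limits of quantization.** Recent information-theoretic work treats one linear layer under a given input distribution (Harbuzova et al., 2026; Ordentlich and Polyanskiy, 2026). Chee et al. (2025) use discrepancy theory to round a linearized model on calibration data. Our bounds concern the whole nonlinear model and its worst prompt.

**Depth and precision.** The closest result is that of Gonon et al. (2022). They show that a fixed uniform rounding rule needs a bit-width linear in depth for the worst ReLU network in a norm ball. The idea that successive layers can read successive digits of a parameter comes from VC-dimension constructions (Bartlett et al., 2019). Yang et al. (2026) prove depth-linear VC lower bounds for transformers, and Chakrabarti et al. (2026) study tradeoffs between precision and expressivity. These lower bounds use specially chosen networks or tasks. To our knowledge, ours is the first depth-linear bound that holds for all compression schemes and for typical weights near an arbitrary transformer. The formulation follows smoothed analysis (Spielman and Teng, 2004).

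**Sensitivity of attention.** The large Lipschitz constant of one attention layer is known (Kim et al., 2021; Castin et al., 2024). Budzinskiy et al. (2025) give upper bounds on error propagation through many layers. Hsu and Lai (2026) use soft prompts to program random transformers for approximation. We show that one prompt nearly attains the sensitivities of all layers at once.

## 3 Methodology

**Teacher.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Normalization is $\bar x=\mathsf n(x)=x/\sqrt{|x|^2+\tau^2}$. A prompt is a finite sequence of vectors in $\mathbb R^n$. Each layer has $H$ heads of dimension $d=n/H$. Layer $\ell$ maps states $x_i$ to $x_i^+$ by

$$
y_i=x_i+\sum_{g=(\ell,h)}V_g\sum_{j\le i}p^g_{ij}\bar x_j,\qquad
p^g_{ij}\propto e^{\lambda\langle Q_g\bar x_i,K_g\bar x_j\rangle},\qquad
x_i^+=y_i+F_\ell(\bar y_i).
$$

Here $V_g=O_gU_g$, and $Q_g,K_g,U_g,O_g^\top\in\mathbb R^{d\times n}$. The output $\mathcal P(X)$ is the normalized final state of the last token. Since our normalized vectors have length at most one, the standard temperature is $\lambda=n/\sqrt d=\sqrt{nH}$.

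**Smoothing.** A particular teacher might already lie on a coarse grid, so a lower bound needs some genericity. To *smooth* a matrix is to add independent $N(0,\sigma^2/n)$ noise to its entries. With high probability this moves it by at most $4\sigma$ in operator norm.

**The game.** We let the generator $\mathcal G$ produce any distribution on a prompt set $\mathcal X$. The adversarial objective becomes

$$
\min_{\mathcal Q}\sup_{\mathcal G}\ \mathbb E_{X\sim\mathcal G}|\mathcal P(X)-\mathcal Q(X)|^2
=\min_{\mathcal Q}\sup_{X\in\mathcal X}|\mathcal P(X)-\mathcal Q(X)|^2. \tag{1}
$$

**Routing.** Consider a two-token prompt $(u,x)$. The state $u_m$ of the first token before layer $m$ does not depend on the keys. The second token depends on them only through the weights $p_g$ that it puts on the first token.

Treat $p\in[0,1]^{LH}$ as a free variable, and write $x_m(p)$ for the resulting states. The score of a head $g$ in layer $m$ is

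$$
s_g(p)=\langle Q_g\bar x_m(p),K_g(\bar u_m-\bar x_m(p))\rangle .
$$

It depends only on the coordinates of $p$ below layer $m$. The true routing is determined layer by layer by

$$
p_g=\tfrac12+\tfrac12\tanh(\lambda s_g(p)/2). \tag{2}
$$

**Chains.** Choose a *target head* $g_\ell$ in layer $\ell$, and put $g_m=(m,1)$ for $m>\ell$. These heads form the *chain*. The ideal routing $p^*$ equals $1/2$ on the chain and $0$ elsewhere.

The *query* $q=Q_{g_\ell}\bar x_\ell(p^*)$ depends on $x$ but not on $u$. For a second collection of keys $K'$, with scores $s'$, put $r=(K'_{g_\ell}-K_{g_\ell})^\top q$. Then

$$
s'_{g_\ell}(p^*)-s_{g_\ell}(p^*)=\langle r,\bar u_\ell-\bar x_\ell(p^*)\rangle. \tag{3}
$$

We will choose $u$ so that the chain carries this difference to the output.

## 4 Bit Complexity

**Assumption 4.1** (in force throughout). A number $R\ge256$ bounds $L$, $H$, $1/\sigma$ and $1/\tau$. Before smoothing, it also bounds all operator norms and the Lipschitz constants of the $F_\ell$. Moreover $F_\ell(0)=0$, $H\ge2$, $\sigma,\tau\le1$ and $\sqrt n\le\lambda\le n^2$.

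**Assumption 4.2** (smooth MLP). $F_\ell(y)=n^{-1/2}W^2_\ell\,\phi(\sqrt n\,W^1_\ell y)$ has hidden width $4n$. The activation satisfies $\phi\in C^2$, $\phi(0)=0$ and $|\phi'|,|\phi''|\le2$.

**Assumption 4.3** (nondegenerate heads). For every $g$, all $d$ singular values of $Q_g$ are at least $1/R$, and $\|V_g\|_F\ge\sqrt n/R$.

**Remark.** GELU satisfies Assumption 4.2. Under that assumption the model has $12Ln^2$ weights.

**Definition 4.1.** For a random teacher, $B(\mathcal X,\epsilon)$ is the least $B$ for which there is a list of at most $2^B$ functions with the following property. The list is fixed before the random weights are drawn, and with probability at least $1/2$ some member is within $\epsilon$ of the teacher on all of $\mathcal X$.

**Remark.** The list may depend on the unsmoothed weights and on the vocabulary. Its members need not be transformers, and they may be selected with unlimited computation and data.

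Below, $c,C_0,C$ are positive absolute constants, and $\Omega=R^{C_0}$.

**Theorem 4.1** (features near any point). *Under Assumption 4.2, smooth all weight matrices. Let $L\ge C$, $n\ge R^{CL}$ and $1/n\le\epsilon\le R^{-CL}$. Fix a unit vector $x^0$. Let $\mathcal X$ contain all two-token prompts whose tokens are within $1/R$ of $x^0$. Then*

$$
cL^2n^2\log_2\lambda\le B(\mathcal X,\epsilon)\le CL^2n^2\log_2\lambda .
$$

**Theorem 4.2** (the leading constant). *Under Assumption 4.3, smooth only the keys. Let $n\ge R^C$ and $1/n\le\epsilon\le R^{-C}$. Let $\mathcal X$ contain all two-token prompts whose tokens have norm $\Omega$. Then*

$$
\left|\frac{B(\mathcal X,\epsilon)}{Ln^2}-\frac{L+1}{2}\log_2\lambda\right|\le C\left(L\log R+\log\frac1\epsilon\right).
$$

**Theorem 4.3** (text). *Under Assumption 4.2, let all weights be independent $N(0,1/n)$. Draw $N$ word embeddings independently and uniformly from the sphere of radius $\Omega$, where $R^C\log n\le\log N\le n$. Put $\Lambda=\lambda\sqrt{(\log N)/n}$, and let $1/\Lambda\le\epsilon\le R^{-C}$. Let $\mathcal X$ be any set of word sequences that contains all sequences of length two. Then*

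$$
cL^2n^2\log_2\Lambda\le B(\mathcal X,\epsilon)\le CL^2n^2\log_2\Lambda .
$$

**Remark.** Each lower bound holds in a stronger form: a smaller list succeeds with probability at most $1/n$. In Theorem 4.3 this probability includes the vocabulary. Rounding to the nearest point of a uniform grid attains the upper bounds in Theorems 4.1 and 4.3. The proofs are in the Appendix.

## 5 Analysis and Discussion

**Can a flat student avoid the cost?** A student that is accurate and flat can be rounded, so Theorem 4.1 also constrains real-valued students.

**Corollary 5.1.** *In the setting of Theorem 4.1, there is an absolute $c'>0$ such that each of the following holds with probability at least $1-1/n$.*

*(a) For any fixed format with at most $c'L\log_2\lambda$ bits per weight, scales included, the value of (1) exceeds $\epsilon^2$.*

*(b) For every $\beta\ge\lambda^{-c'L}$ and every weight vector $\omega\in[-n,n]^{12Ln^2}$,*

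$$
\sup_{|e|\le\beta}\ \sup_{X\in\mathcal X}|\mathcal P(X)-\mathcal Q(\omega+e;X)|>\epsilon .
$$

*Proof.* For (a), take all models in the format as the list. For (b), take the grid of step $\lambda^{-c'L}/\sqrt{12Ln^2}$. It has a point within $\beta$ of every $\omega$ and uses $c'L\log_2\lambda+O(\log n)$ bits per weight. This is below the bound of Theorem 4.1, since $L\ge C$ and $\lambda\ge\sqrt n$. ∎

**Is the adversary responsible?** For the Gaussian teacher, the depth factor disappears when the prompt is chosen independently of the weights.

**Proposition 5.2.** *Take the teacher of Theorem 4.3 at the standard temperature. Fix a prompt of at most $2^R$ tokens of norm $\Omega$. Rounding with $\log_2(1/\epsilon)+\frac12\log_2\log n+O(1)$ bits per weight has error at most $\epsilon$ on this prompt, with probability at least $1-2^{-R}-1/n$.*

## 6 Conclusion

For the wide smoothed transformers studied here, withstanding an unrestricted generator requires a bit-width proportional to the depth. At the standard temperature, each layer costs $\Theta(\log n)$ bits against features. In the Gaussian model with large embeddings, it costs $\Theta(\log\log N)$ bits against text. Under the hypotheses of these theorems, a guarantee at a lower bit-width must restrict the generator or accept a larger error.

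## Limitations

The constants are not optimized, and the size conditions exclude current models. The forced error is independent of the width, but it is only $R^{-CL}$ in Theorem 4.1 and $R^{-C}$ in the other theorems. It is measured on the final hidden state. We prove that bad prompts exist, not that gradient training finds them. We do not treat bidirectional attention, post-normalization, rotary positions, or text with unit-scale embeddings.

## A Appendix

### A.1 Conventions and Amplification

We write $O^*(z)$ for a quantity of size at most $R^{C'}z$, with $C'$ absolute, and we put $\eta=R^{-C_0/2}$. For the lower bound of Theorem 4.1, replace $R$ by $R^L$ in both definitions. *Bounded below* means at least $1/O^*(1)$.

The hidden exponents do not depend on $C_0$ or $C$. We choose $C_0$ large compared with them, and then $C$ large compared with $C_0$. In particular $\epsilon\le\eta^5$.

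Outside Theorem 4.3, put $\Lambda=\lambda$. For a target in layer $\ell$, set

$$
\chi=\frac{\Lambda}{\lambda}\le1,\qquad \mu=\frac{\eta^3\Lambda}{4},\qquad \zeta=\Lambda^{-4L},\qquad
s_0=\frac{4\eta\mu^{\ell-L}}{\lambda}=\eta^4\chi\,\mu^{-(L-\ell+1)}.
$$

We discard the event, of probability $O^*(e^{-n/2})$, that some noise matrix has norm above $4$. For the lower bounds we condition on all weights other than the keys.

We use Brouwer's theorem in this form: a continuous map $\Theta:[-1,1]^k\to\mathbb R^k$ with $\|\Theta(\theta)-\theta\|_\infty\le\frac12$ takes every value in $[-\frac12,\frac12]^k$.

Write $\pi=p-p^*$, $\pi_m=\pi_{g_m}$ and $\pi_{\ell-1}=0$. Let $\delta_m$ be the largest $|\pi_g|$ over heads below layer $m$, omitting $g_{m-1}$ when $m>\ell$.

**Definition A.1.** Let $K,K'$ agree above layer $\ell$. A prompt is an *amplifier* for them if the following hold whenever $\|\pi\|_\infty\le2\eta$.

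- (A1) Off the chain, $\lambda s_g(p)\le-\mu$ and $\lambda s'_g(p)\le-\mu$.
- (A2) For $\ell\le m\le L$, $\ |\lambda s_{g_m}(p)/4-\mu\pi_{m-1}|\le\eta^{1/3}\mu|\pi_{m-1}|+\Lambda^{3/2}(\delta_m+\zeta)$.
- (A3) $\lambda|s'_{g_\ell}(p)-s_0|/4\le\Lambda^{3/2}(\delta_\ell+\zeta)$.
- (A4) $\frac12\eta^3|\pi_L|-\Lambda^{1/2}\delta_{L+1}\le|\bar x_{L+1}(p)-\bar x_{L+1}(p^*)|\le\Lambda^{1/2}\|\pi\|_\infty$.

**Lemma A.1.** *On an amplifier, the outputs under $K$ and $K'$ differ by more than $2\eta^5$.*

*Proof.* Follow each true routing layer by layer. While the earlier coordinates of $\pi$ are at most $2\eta$ in size, (A1) and (2) give $p_g\le e^{-\mu}\le\zeta$ off the chain.

Under $K$, (A2) shows that the maximum of $\zeta$ and the deviations so far grows by a factor at most $\Lambda^2$ per layer. Hence $\|\pi\|_\infty\le\Lambda^{-2L}$.

Under $K'$, we claim that

$$
(1-2\eta^{1/3})^{m-\ell+1}\le\frac{\pi_m}{\eta\mu^{m-L}}\le(1+2\eta^{1/3})^{m-\ell+1}.
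$$

Both bounds lie in $[\frac12,2]$. If the claim holds below layer $m$, then $\delta_m+\zeta\le3\eta\mu^{m-2-L}$. Relative to $\eta\mu^{m-L}$, the additive error in (A2) or (A3) is then at most $3\Lambda^{3/2}/\mu^2\le\eta$. Replacing $\frac12\tanh(z/2)$ by $z/4$ costs a relative error $O(\eta^2)$. The claim follows from (A3) for $m=\ell$ and from (A2) afterwards.

Thus $\pi_L\ge\eta/2$ and $\delta_{L+1}\le2\eta/\mu$. By (A4), the outputs differ by at least

$$
\eta^4/4-2\eta\Lambda^{1/2}/\mu-\Lambda^{1/2-2L}>2\eta^5. \qquad ∎
$$

### A.2 Counting and Linear Independence

The distance between two collections of keys is their largest operator-norm distance over heads.

**Lemma A.2.** *Let $\mathcal K$ be a set of keys of norm at most $R+4$. Let $0<\rho\le1\le\Gamma$ and $n'\ge n/8$. For each target head, fix $d'$ inputs $x$ such that each query has distance bounded below from the span of the earlier queries. Suppose that for every $K^*\in\mathcal K$, every target and every such input, some $n'$-dimensional subspace $\mathcal Y$ has the following property.*

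*(R) If $K,K'\in\mathcal K$ are within $\rho$ of $K^*$, agree above layer $\ell$, and have $r\in\mathcal Y$ with $|r|\ge\Gamma\mu^{-(L-\ell+1)}$, then $\mathcal X$ contains an amplifier for them.*

*Then, for any fixed function, the probability that $K\in\mathcal K$ and the teacher is within $\eta^5$ of that function on $\mathcal X$ is at most*

$$
(3R/\rho)^{Ln^2}\prod_{\ell=1}^L\left(O^*(\Gamma)\,\mu^{-(L-\ell+1)}\right)^{Hd'n'}. \tag{4}
$$

*Proof.* A maximal $\rho$-separated subset of $\mathcal K$ has at most $(3R/\rho)^{Ln^2}$ points. Fix one such point $K^*$, and consider the part of the event within $\rho$ of it.

For each head, orthonormalize its queries $q_i$ in order and complete them to a basis $\hat q_i$ of $\mathbb R^d$. Reveal the keys from the top layer down, head by head, through the rows $K_g^\top\hat q_i$ in order. For $i\le d'$, reveal the component in $\mathcal Y^\perp$ before the component in $\mathcal Y$. All these blocks are independent Gaussians.

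Suppose two members of the event agree on every block before some $\mathcal Y$-block. Then $r$ equals $\langle q_i,\hat q_i\rangle$ times their difference on that block, so $r\in\mathcal Y$. By (R) and Lemma A.1, that difference has norm $O^*(\Gamma)\mu^{-(L-\ell+1)}$.

Since $n'\ge n/8$, this block falls in any given ball of radius $a$ with probability at most $(5a/\sigma)^{n'}$. Integrating block by block gives (4). ∎

**Lemma A.3.** *Let $\gamma_1,\dots,\gamma_k$ be independent $N(0,I_n/n)$ vectors, with $k=O^*(1)$. Attach to each $\gamma_j$ one or two vectors $a^0+A\gamma_j$, where $a^0$ and $A$ are fixed and have norm $O^*(1)$. Suppose that every unit linear combination of the matrices attached to one $\gamma_j$ has Frobenius norm at least $\sqrt n/O^*(1)$. Then, with probability at least $1-e^{-\sqrt n}$, the vectors are linearly independent, and the dual basis in their span has norms $O^*(1)$.*

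*Proof.* Condition on all the Gaussians except $\gamma_j$. Let $\Pi$ project onto the orthogonal complement of the vectors attached to the others. For a unit combination $a^0+A\gamma_j$, we still have $\|\Pi A\|_F\ge\sqrt n/O^*(1)$, because $\Pi$ removes at most $2k$ dimensions.

Thus $|\Pi(a^0+A\gamma_j)|$ has second moment bounded below, and it is $O^*(1)$-Lipschitz in $\gamma_j$. By Gaussian concentration, it is bounded below except with probability $e^{-n/O^*(1)}$. A net of the unit circle and a union bound over $j$ show that the least singular value of the whole family is bounded below. ∎

### A.3 Lower Bound in Theorem 4.2

**Expansion.** Multiply all states by $\alpha=1/\Omega=\eta^2$. The inputs become unit vectors, and each residual branch and the stabilizer $\tau$ are multiplied by $\alpha$.

Fix $x$ and put $P=I-xx^\top$. By induction over layers, $\bar u_m-u$ and $\bar x_m(p)-x$ are $O^*(\alpha)$, and they are $O^*(\alpha)$-Lipschitz in $(u,p)$.

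Changing only $p_{g_{m-1}}$ moves the MLP input by $\alpha\pi_{m-1}V_{g_{m-1}}(\bar u_{m-1}-\bar x_{m-1})$. The MLP alters this move by a relative amount $O^*(\alpha)$, and normalization has derivative $P+O^*(\alpha)$. With $z_m=PV_{g_{m-1}}(u-x)$, we obtain

$$
\bar x_m(p)-\bar x_m(p^*)=\alpha\pi_{m-1}z_m+O^*(\alpha^2|\pi_{m-1}|+\delta_m). \tag{5}
$$

For all heads $g$ and for $\ell<m\le L$, define

$$
f_g(u)=\langle Q_gx,K_g(u-x)\rangle,\qquad
c_m(u)=\langle Q_{g_m}z_m,K_{g_m}(u-x)\rangle-\langle Q_{g_m}x,K_{g_m}z_m\rangle .
$$

Substituting into the scores gives

$$
\begin{aligned}
s_g(p)&=f_g(u)+\chi\,O^*(\alpha),\\
s_{g_m}(p)&=s_{g_m}(p^*)+\alpha\pi_{m-1}c_m(u)+\chi\,O^*(\alpha^2|\pi_{m-1}|+\delta_m+\zeta).
\end{aligned} \tag{6}
$$

For $m=\ell$, the terms with $\pi_{m-1}$ are absent. In this subsection $\chi=1$. Each remainder is the inner product of a key with a matrix that does not depend on the keys, and whose nuclear norm is the displayed $O^*$ term.

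Put $t=\eta\chi$, so that $\mu=\lambda\alpha t/4$. For $\nu\in\{1,2,3\}$, let $(\mathrm U_\nu)$ be the following conditions on $u$:

- $|f_g+t|\le\nu\sqrt\eta\,t$ off the chain, under both $K$ and $K'$;
- $|c_m-t|\le\nu\sqrt\eta\,t$ for $\ell<m\le L$, and $|z_{L+1}|\ge\eta$;
- $|s_{g_m}(p^*)|\le\nu\zeta\chi$ for $\ell\le m\le L$, and $|s'_{g_\ell}(p^*)-s_0|\le\nu\zeta\chi$.

By (5) and (6), $(\mathrm U_3)$ implies (A1)–(A4).

**Inputs.** For each target we choose $d'=d$ inputs in turn. Take a unit vector $\hat q$ orthogonal to the earlier queries. By Assumption 4.3, each of the $LH$ vectors $Q_g^\top\hat q$ has norm at least $1/R$. With positive probability, a random unit vector in their span has absolute inner product bounded below with all of them. Let $x$ be such a vector.

Then every $|Q_gx|$ is bounded below. So is $|\langle q,\hat q\rangle|$, because $q=Q_{g_\ell}x+O^*(\alpha)$.

**Steering vectors.** Let $\gamma_0\sim N(0,I/n)$ be an auxiliary vector. List the polynomials $f_g$, $c_m$ and $\langle\gamma_0,z_{L+1}\rangle$ as $\varphi_j$, $j\ge1$. They have degree at most two and vanish at $u=x$. Their projected gradients $a_j=P\nabla\varphi_j(x)$ are

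$$
Pk_g,\qquad -PV_{g_{m-1}}^\top Pk_{g_m},\qquad PV_{g_L}^\top P\gamma_0 .
$$

Here $k_g=K_g^\top Q_gx=k_g^0+\sigma|Q_gx|\gamma_g$, with independent $\gamma_g\sim N(0,I/n)$. Each $V_g$ has rank at most $n/2$, so

$$
\|b_1P+b_2PV_g^\top P\|_F\ge\max\left\{|b_1|\sqrt{n/2-1},\ \frac{|b_2|\sqrt n}{2R}-|b_1|\sqrt n\right\}.
$$

Hence Lemma A.3 applies. Fix a typical $\gamma_0$, with $|\gamma_0|\le3/2$. Let $\mathcal K$ consist of the keys for which the conclusion of that lemma holds for all targets and inputs. It has probability at least $1-n^{-2}$.

**Property (R).** Take $\rho=\eta$, $\Gamma=1$ and $n'=n-3LH$. Compute the $a_j$ and their dual basis $e_j$ from $K^*$. Choose $\mathcal Y$ orthogonal to $x$, to all $a_j$, and to the mean of $\bar u_\ell-\bar x_\ell(p^*)$ over uniform unit vectors $u$.

Given $K,K'$ as in (R), put $e_0=r/|r|$ and $\varphi_0(u)=\langle e_0,\bar u_\ell-\bar x_\ell(p^*)\rangle$. For $\|\theta\|_\infty\le2$, consider

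$$
e=t\sum_{j\ge0}\theta_je_j,\qquad u(\theta)=\sqrt{1-|e|^2}\,\xi+e, \tag{7}
$$

with $\xi=x$. Since $u-x=e+O^*(t^2)$ and $t^2=\alpha=\eta t$, under both $K$ and $K'$ we have

$$
\varphi_j(u(\theta))=t\theta_j+O^*(\eta t)\quad(j\ge0),\qquad s_g(p^*)=f_g(u(\theta))+O^*(\eta t). \tag{8}
$$

Set $\theta_j=-1$ for the off-chain $f_g$, $\theta_j=1$ for the $c_m$, and $\theta_j=2$ for the output polynomial. The remaining coordinates belong to the chain scores and to $\varphi_0$. Since $s_0/|r|\le\eta^4\chi\le t/2$, Brouwer's theorem lets us choose them so that

$$
s_{g_m}(p^*)=0\quad(\ell\le m\le L),\qquad\varphi_0=s_0/|r|. \tag{9}
$$

By (3) and (8), this $u$ satisfies $(\mathrm U_1)$, which proves (R).

**The count.** Since $3LH\log_2\lambda\le n$, the negative binary logarithm of (4) is at least

$$
\tfrac12L(L+1)n^2\log_2\lambda-O(L^2n^2\log R).
$$

A union bound over the list finishes the proof. ∎

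### A.4 Lower Bound in Theorem 4.3

We keep the notation of A.3, now with $\chi=\sqrt{(\log N)/n}$. With overwhelming probability, the Gaussian matrices $Q_g,U_g,O_g^\top$ have all $d$ singular values in $[\frac14,2]$. Assumption 4.3 then holds.

Use the first $d'=\lfloor d/2\rfloor$ words as the inputs $x$. The orthogonal complement of the earlier queries has dimension at least $d/2$. Concentration on the sphere therefore gives both input properties from A.3.

**Good keys.** Drop the output polynomial, and now put $a_j=P\nabla\varphi_j(0)$. Suppressing indices,

$$
\nabla c_m(0)=-V^\top PK^\top Qx-K^\top QPVx-V^\top PQ^\top Kx .
$$

Write $P\gamma=PK^\top Qx/|Qx|$, and condition on the independent remainder of $K$, which determines $Kx$. The two matrices attached to $\gamma$ are then $|Qx|P$ and $-|Qx|PV^\top P+bP$, where $b=O^*(1)$. Lemma A.3 applies as before.

In addition to its conclusion, we require two properties of the keys in $\mathcal K$.

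1. Equation (6) holds for all the inputs $x$, all words $u$ and all $p$.
2. For a uniform unit vector $u$, the means of $f_g$, $c_m$ and $s_g(p^*)$ are at most $\eta t$ in absolute value.

For the first property, each remainder is a centered Gaussian. Its standard deviation is at most $n^{-1/2}$ times the nuclear norm noted after (6). A grid for $p$ of mesh $\zeta\chi$ has at most $N$ points. A union bound over at most $N^3$ remainders yields the factor $O(\chi)$, and leaving the grid costs $O^*(\zeta\chi)$.

For the second property, each mean is a centered Gaussian with standard deviation $O^*(n^{-1/2})$, whereas $\eta t=\eta^2\sqrt{(\log N)/n}$. So $\mathcal K$ has probability at least $1-n^{-2}$.

**Many directions work.** Choose $\rho,\Gamma,\mathcal Y$ as in A.3, and fix $K,K'$ as in (R). Let $\mathcal S=\operatorname{span}\{e_j:j\ge0\}$, which has dimension $M\le3LH$. Draw a uniform unit vector $u_0$, and let $\xi$ be its normalized projection onto $\mathcal S^\perp$.

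With probability at least $1/2$, we have $|\xi-u_0|=O^*(n^{-1/2})$, and all the Lipschitz functions

$$
\varphi_j,\qquad s_g(p^*),\qquad|z_{L+1}|,\qquad\langle\nabla\varphi_j,e_i\rangle\ \ (j\ge1)
$$

are within $O^*(n^{-1/2})\le\eta t$ of their means at $u_0$, under both keys. These means are controlled as follows.

- The mean of $\varphi_0$ is zero, by the choice of $\mathcal Y$.
- The means of the other $\varphi_j$ and of $s_g(p^*)$ are at most $\eta t$ in absolute value.
- The mean of $|z_{L+1}|$ is bounded below, by Assumption 4.3.
- The mean of $\langle\nabla\varphi_j,e_i\rangle$ is $\mathbf 1_{i=j}+O^*(\eta)$, because the gradient is affine.

The functions $s_g(p^*)-f_g$ and $\varphi_0-\langle e_0,u\rangle$ are $O^*(\alpha)$-Lipschitz in $u$. Hence (8) holds for the family (7) with this $\xi$, and $|z_{L+1}|\ge2\eta$ throughout that family.

Brouwer's theorem again solves (9), at some $e\in\mathcal S$ with $|e|=O^*(t)$. Every point of $\mathcal S$ within $\zeta\chi/O^*(1)$ of $e$ gives a vector satisfying $(\mathrm U_1)$.

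The $\mathcal S$-component of a uniform unit vector is independent of $\xi$. Its density is a constant, at least $1$, times $(1-|e|^2)^{(n-M-2)/2}$. Therefore $(\mathrm U_1)$ defines a set of spherical measure at least

$$
\tfrac12\,\exp\left(-O^*(\eta^2\log N)\right)\left(\zeta\chi/O^*(1)\right)^{M}\ge N^{-1/2}.
$$

The last step uses $\log N\ge R^C\log n$.

**Some word works.** The quantities in $(\mathrm U_\nu)$ are $O^*(1)$-Lipschitz in $(K,K')$. Take a $\zeta\chi/O^*(1)$-net of all pairs of keys of norm at most $R+4$. It has at most $e^{n^3}$ points.

If the $(\mathrm U_2)$-set of a net point has measure at least $N^{-1/2}$, the remaining $N-d'$ words all miss it with probability at most $e^{-\sqrt N/2}$. By a union bound over net points, targets and inputs, every such set contains a word with overwhelming probability. This event does not depend on the actual keys.

Now $(\mathrm U_1)$ for $(K,K')$ implies $(\mathrm U_2)$ for the nearest net point, which implies $(\mathrm U_3)$ for $(K,K')$. So some two-word text is an amplifier, and (R) holds.

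Finally, $Hd'n'\ge n^2/3$ and $\Lambda\ge R^C$. Lemma A.2 and a union bound over the list give the result. ∎

### A.5 Lower Bound in Theorem 4.1

Here $O^*$ hides factors $R^{O(L)}$, and $t=\eta^3$, so that $\mu=\lambda t/4$. There is no rescaling. All states have norm at most $R^{O(1)}$, so the singular values of $D\mathsf n$ at these states lie in $[R^{-O(1)},R]$.

**Lemma A.4.** *Let $W$ be a smoothed matrix with $k\in\{d,n\}$ rows. It may be the concatenation of the $O_g$ in one layer. Fix a linear space of pairs $(v,h)$ of dimension at most $k/2$. With probability at least $1-2e^{-k/2}$, every pair in this space satisfies*

$$
|v+Wh|\ge R^{-O(1)}(|v|+|h|).
$$

*Proof.* Consider a unit pair. If $|h|$ is below a suitable $R^{-O(1)}$, the norm bound on $W$ gives $|v+Wh|\ge1/2$. Otherwise the Gaussian density gives $\Pr(|v+Wh|\le2a)\le(R^{O(1)}a)^k$. A net fine enough to approximate $v+Wh$ within $a$ has $(R^{O(1)}/a)^{k/2}$ points. Take $a=R^{-O(1)}$ small enough. ∎

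**Inputs.** Take $d'=\lfloor d/2\rfloor$ inputs $x^0+v_i/(2R)$, where the $v_i$ are orthonormal and orthogonal to $x^0$.

On a single token, each residual block has the form $v+Wh$, where $W$ is independent of $(v,h)$. Apply Lemma A.4 to the span of the $d'$ pairs at each block, and then to each $Q_g$ with $v=0$. For every head, the matrix of the $d'$ queries then has least singular value bounded below.

**Linearization.** Fix a target and one input $x$. When $u=x$, both tokens follow the single-token trajectory $x_m,y_m$, for every $p$. Put $D_m=D\mathsf n(x_m)$, $\Phi_m(y)=y+F_m(\bar y)$ and $M_m=D\Phi_m(y_m)$.

At routing $p^*$, the derivative of $u_m-x_m$ with respect to $u$ is $J_m$, where

$$
J_1=I,\qquad J_{m+1}=M_m\Big(I+\sum_{g=(m,h)}(1-p_g^*)V_gD_m\Big)J_m .
$$

For $m\ge\ell$, put $Z_{m+1}=D_{m+1}M_mV_{g_m}D_mJ_m$.

By repeated use of Lemma A.4, each $J_m$ is bounded below on any prescribed subspace of dimension at most $n/2$. Now let $v,v'$ range over a prescribed subspace of dimension $d'$. Apply the lemma to $U_{g_m}$, to the concatenated $O$ and to $W_m^2$, in that order. This gives

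$$
|D_{m+1}J_{m+1}v+Z_{m+1}v'|\ge R^{-O(1)}\big(|J_mv|+|U_{g_m}D_mJ_mv'|\big)\ge\frac{|v|+|v'|}{O^*(1)}. \tag{10}
$$

These events involve only the non-key weights. They hold for all targets and inputs with probability at least $1-n^{-2}$.

**Steering vectors.** Write $k_g=K_g^\top Q_g\bar x_m=k_g^0+\sigma|Q_g\bar x_m|\gamma_g$ for $g$ in layer $m$. With an auxiliary $\gamma_0$ as before, let $a_j$ list the vectors

$$
(D_mJ_m)^\top k_g,\qquad-Z_m^\top k_{g_m}\ \ (\ell<m\le L),\qquad Z_{L+1}^\top\gamma_0 .
$$

Let $b_j$ be their centered Gaussian parts. By (10) and the bound on $J_m$, Lemma A.3 gives the $b_j$ a dual basis $e_j$ with norms $O^*(1)$. The fixed vectors $a_j-b_j$ have inner products $O^*(\sqrt{(\log n)/n})$ with all $b_i$, with high probability. Hence

$$
\langle a_j,e_i\rangle=\mathbf 1_{i=j}+O^*(\eta).
$$

Second derivatives of the routed network can be as large as $O^*(\sqrt n)$, so we need a better estimate along the $e_j$. Suppose $|y-y_m|=O^*(t)$. The vector of activation derivatives then changes by at most $4$ in $\ell_\infty$ and by $O^*(t\sqrt n)$ in $\ell_2$. It therefore changes by $O^*(n^{1/4}\sqrt t)$ in $\ell_4$. Hölder's inequality and the $\ell_2$ bound give

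$$
\begin{aligned}
|(D\Phi_m(y)-M_m)w|&\le O^*(\eta)\big(|w|+n^{1/4}\|W^1_mD\mathsf n(y_m)w\|_4\big),\\
\|D\Phi_m(y)-M_m\|_F&\le O^*(t\sqrt n).
\end{aligned} \tag{11}
$$

For a fixed matrix $A$ with $4n$ rows and $\gamma\sim N(0,I/n)$, Gaussian concentration gives $n^{1/4}\|A\gamma\|_4\le3\|A\|$, except with probability $e^{-\sqrt n/2}$.

We need (11) for $w=V_{g_m}D_mJ_me_j$, and for the derivatives along $e_j$ of both tokens' MLP inputs at $u=x$. Each such $w$ is a combination, with coefficients $O^*(1)$, of key-independent linear images of the $\gamma$'s. So the bracket in (11) is $O^*(1)$ for all of them.

Let $\mathcal K$ consist of the keys with these properties for all targets and inputs. It has probability at least $1-n^{-2}$.

**A chain for $K^*$.** Let $u=x+te$, where $e=\sum_j\theta_je_j$ and $\|\theta\|_\infty\le2$. For every routing, all states are within $O^*(t)$ of the single-token trajectory. The states are also $O^*(t)$-Lipschitz in $p$, since each $p_g$ multiplies a vector $\bar u_m-\bar x_m=O^*(t)$.

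By (11) and induction over layers, the state derivatives along each $e_j$, at routing $p^*$, differ by $O^*(\eta)$ from their values at $u=x$. Therefore

$$
\partial_{e_j}s_g(p^*)=\mathbf 1_{j=g}+O^*(\eta),\qquad s_g(p^*)=t(\theta_g+O^*(\eta)),\qquad
\bar u_m-\bar x_m(p^*)=t(D_mJ_me+O^*(\eta)).
$$

Here the index $j=g$ refers to the vector $(D_mJ_m)^\top k_g$. Another use of (11) gives

$$
\bar x_m(p)-\bar x_m(p^*)=t\pi_{m-1}(Z_me+O^*(\eta))+O^*(t\delta_m). \tag{12}
$$

Assign the values $-1,1,2$ to the coordinates of $\theta$ as in A.3. Choose the chain coordinates by Brouwer's theorem so that all chain scores vanish at $p^*$ under $K^*$. Call the resulting first token $u^*$.

For $\|\pi\|_\infty\le2\eta$, the off-chain scores are $-t+O^*(\eta t)$. By (12),

$$
s_{g_m}(p)-s_{g_m}(p^*)=t\pi_{m-1}(1+O^*(\eta))+O^*(\delta_m),\qquad|Z_{L+1}e|\ge1. \tag{13}
$$

These estimates, including (12), remain valid when the first token and the keys move by $O^*(1/n)\le\eta t$.

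**Property (R).** Take $\rho=n^{-2}$, $\Gamma=n$ and $n'=\lceil n/8\rceil$. Let $J^*$ be the derivative of $u\mapsto\bar u_\ell$ at $u^*$. By (11), $\|J^*-D_\ell J_\ell\|_F=O^*(t\sqrt n)$.

The matrix $D_\ell J_\ell$ has $\lfloor n/2\rfloor$ singular values bounded below. By Weyl's inequality, $J^*$ has at least $n/4$ such singular values. Choose $\mathcal Y$ inside the span of the corresponding left singular vectors, orthogonal to all $J^*e_j$ and to the value of $\bar u_\ell-\bar x_\ell(p^*)$ at $u^*$.

Given $K,K'$ as in (R), choose $w$ with $J^*w=r/|r|$ and $|w|=O^*(1)$. For $\|\vartheta\|_\infty\le1$, put

$$
u=u^*+\frac1n\Big(\sum_{m=\ell}^L\vartheta_me_{g_m}+\eta\vartheta_0w\Big).
$$

Define $\varphi_0$ as in A.3. Taylor remainders are $O^*(n^{-3/2})$, so under $K$,

$$
s_{g_m}(p^*)=\frac1n(\vartheta_m+O^*(\eta)),\qquad\varphi_0=\frac\eta n(\vartheta_0+O^*(\eta)).
$$

Since $s_0/|r|\le\eta^4/n$, Brouwer's theorem solves (9). Together with (3), (12), (13) and the off-chain estimate, this gives (A1)–(A4). Both tokens are within $1/R$ of $x^0$, so (R) holds.

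**The count.** We have $Hd'n'\ge n^2/20$ and $\mu\ge\sqrt\lambda$. The negative binary logarithm of (4) is thus at least

$$
\frac{L^2n^2}{80}\log_2\lambda-O(Ln^2\log n).
$$

The first term dominates, because $L\ge C$ and $\lambda\ge\sqrt n$. A union bound over the list finishes the proof. ∎

### A.6 Upper Bounds

In this subsection $O^*$ hides only $R^{O(1)}$.

**Theorems 4.1 and 4.2.** Suppose the matrices in layer $\ell$ change by at most $\Delta_\ell\le1$ in operator norm. Let $E_\ell$ be the largest state error before that layer.

Normalization is $R$-Lipschitz with values in the unit ball, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence $E_{\ell+1}\le O^*(\lambda)(E_\ell+\Delta_\ell)$. On every prompt, the output error is at most

$$
\sum_{\ell=1}^L O^*(\lambda)^{L-\ell+1}\Delta_\ell .
$$

Uniform rounding with $O(L\log\lambda)$ bits per weight makes this at most $1/n$, which completes Theorem 4.1.

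For Theorem 4.2, cover the keys of layer $\ell$ by an operator-norm net of radius $\Delta_\ell=(\epsilon/L)\,O^*(\lambda)^{-(L-\ell+1)}$. This costs $n^2\log_2(3R/\Delta_\ell)$ bits. Summing over $\ell$ gives the claim. ∎

**Theorem 4.3.** Rescale as in A.3, and round every weight with step $\Delta/\sqrt n$. With high probability this takes $\log_2(\sqrt{\log n}/\Delta)+O(1)$ bits per weight. The rounding errors are independent, symmetric and bounded, so each error matrix has norm $O(\Delta)$ with high probability.

Put $\kappa=\sqrt{\log N}\le\Lambda$. For a bounded set $\mathcal A$ and a standard Gaussian vector $\gamma$, define

$$
\mathsf w(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}|\langle\gamma,a\rangle|+\kappa\sup_{a\in\mathcal A}|a| .
$$

This functional is subadditive and is unchanged by taking symmetric convex hulls. We use two standard facts.

- *Sudakov–Fernique* (Vershynin, 2018, Theorem 7.2.11). If three indexed families satisfy $|c_i-c_j|\le|a_i-a_j|+|b_i-b_j|$, then $\mathsf w(c)=O(\mathsf w(a)+\mathsf w(b)+\kappa\sup_i|c_i|)$.
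- *Chevet* (ibid., Theorem 8.7.1, combined with concentration). Let $Z$ have independent centered entries that are either $N(0,1/n)$ or bounded by $1/\sqrt n$. For fixed sets $\mathcal A,\mathcal B$, with probability $1-O(1/N)$,

$$
\sup_{a\in\mathcal A,\,b\in\mathcal B}|\langle a,Zb\rangle|=O\left(\frac{\mathsf w(\mathcal A)\,\mathsf w(\mathcal B)}{\kappa\sqrt n}\right).
$$

All sets below range over every position in every text, of any length. The state sets of both models have $\mathsf w=O(\kappa)$. This holds for the embeddings, and each residual block multiplies $\mathsf w$ by at most $1+O^*(\alpha)$.

At the input of a block, let $\mathcal E$ be $\Delta\kappa$ plus the value of $\mathsf w$ on the set of student–teacher differences.

*Normalization and linear maps.* The map $(x,h)\mapsto\mathsf n(x+h)-\mathsf n(x)$ is $O(\sup|h|)$-Lipschitz in $x$ and $O(1)$-Lipschitz in $h$. Here we may modify $\mathsf n$ inside the ball of radius $1/2$, which no state enters. So the normalized differences have $\mathsf w=O(\mathcal E)$. The same holds after a rounded linear map.

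*Attention.* For query vectors $q,q'$ and normalized states $v,v'$, the score difference is

$$
\langle q'-q,Kv'\rangle+\langle q,K(v'-v)\rangle+\langle q',(K'-K)v'\rangle. \tag{14}
$$

The sets involved are independent of this key. By Chevet's inequality, every logit changes by $O(\Lambda\mathcal E/\kappa)$, and so does every attention row in $\ell_1$. Write

$$
\sum_jp'_jv'_j-\sum_jp_jv_j=\sum_jp'_j(v'_j-v_j)+\sum_j(p'_j-p_j)v_j .
$$

By the convex hull property, this set has $\mathsf w=O(\Lambda\mathcal E)$, regardless of the context length.

*MLP.* Let $a=W^1\bar y$, and let $b$ be the student's difference from $a$. Chevet's inequality against the coordinate vectors gives $\sqrt n\|b\|_\infty=O(\mathcal E)$. The map

$$
(a,b)\mapsto n^{-1/2}\big(\phi(\sqrt n(a+b))-\phi(\sqrt n\,a)\big)
$$

is therefore $O(\mathcal E)$-Lipschitz in $a$. It is $2$-Lipschitz in $b$ and has norm at most $2|b|$. Its image has $\mathsf w=O(\kappa\mathcal E)$.

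Each layer thus multiplies $\mathcal E$ by $O^*(\kappa\Lambda)$. Starting from $\mathcal E=\Delta\kappa$, the output error is at most $\Delta\Lambda^{3L}$. Taking $\Delta=\epsilon\Lambda^{-3L}$ uses $O(L\log\Lambda)$ bits per weight. ∎

**Proposition 5.2.** For one fixed prompt, (14) involves at most $3LH\cdot4^R$ bilinear forms. Each is subgaussian given its two vectors. Except with probability $2^{-R}$, each is at most $O(R/\sqrt n)$ times the product of their norms, with an extra factor $\Delta$ for the third form.

Let $E$ be the current largest state error. Since $\lambda=\sqrt{nH}$, every logit changes by $O^*(E+\Delta)$. Each block therefore multiplies $E+\Delta$ by at most $1+O^*(\alpha)$. The final error is $O(\Delta)$, and we take $\Delta$ to be a small constant multiple of $\epsilon$. ∎
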